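# A projection neural network with fixed gains for linearly constrained smooth nonconvex optimization and its application to augmented Lagrangian methods and ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal–dual projection networks and their discrete counterparts can oscillate when a nonconvex function is minimized under both linear equality and bound constraints. We prove that a sufficiently large fixed penalty, with a suitable step parameter, prevents this. The objective is a function with an $L$-Lipschitz gradient plus a sum of convex functions of linear forms, and it is bounded below on the nonempty feasible region. From every initial state, the Karush–Kuhn–Tucker (KKT) residuals vanish for the augmented projection network, the linearized augmented Lagrangian method, multi-block proximal ADMM, and classical two-block ADMM with full-column-rank blocks. No constraint qualification, range condition or auxiliary smoothing variable is needed. For the first two methods, the required penalty is $L\chi^2$ up to a universal constant, where $\chi$ is a condition number of the constraints. Cluster points are stationary, and they are global minimizers if the objective is pseudoconvex on the feasible region. For semialgebraic objectives on polytopes the whole state converges, at a linear rate in the quadratic case. A three-dimensional example shows that the theorem for the network fails for general compact convex constraint sets. A tracking bound for dynamic portfolio optimization is also given.

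**Keywords:** Projection neural networks; Nonconvex optimization; Pseudoconvex optimization; ADMM; Lyapunov function

## 1. Introduction

Linear equalities together with bounds on the variables describe the feasible region of many problems in control, signal processing and finance. Each type of constraint is easy to handle separately, whereas projection onto their intersection is itself a quadratic program.

The first recurrent networks for such problems used penalty functions (Tank & Hopfield, 1986; Kennedy & Chua, 1988). The Lagrangian network (Zhang & Constantinides, 1992) added neurons for the multipliers. The projection network (Xia, Leung, & Wang, 2002; Xia & Wang, 2005) combines multipliers for the equalities with saturating activations for the bounds, and its analysis rests on convexity. Hu and Wang (2006) treated pseudoconvex objectives under bounds alone.

Liu, Guo, and Wang (2012) considered both types of constraints. They reported a pseudoconvex fractional program on which the projection network does not converge, and they solved the problem class with a discontinuous exact-penalty network. Subsequent work extended the nonsmooth approach (e.g., Bian, Ma, Qin, & Xue, 2018). For primal–dual dynamics, Centorrino, Hoteit, Balta, and Lygeros (2026) gave nonconvex examples in which proportional feedback of the equality residual restores local stability.

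The same difficulty appears in discrete time. Standard analyses of the nonconvex alternating direction method of multipliers (ADMM) bound the change of the multiplier by the change of the primal variables. For this they use a smooth, unconstrained block whose matrix satisfies a range condition (Li & Pong, 2015; Hong, Luo, & Razaviyayn, 2016; Wang, Yin, & Zeng, 2019). No such block exists when every variable is bounded.

Zhang and Luo (2020, 2022) observed oscillation of the linearized augmented Lagrangian method in this situation. They introduced an exponentially averaged proximal center and obtained an $O(\delta^{-2})$ iteration bound for tolerance $\delta$ over polyhedra. Other approaches let the penalty grow as the tolerance shrinks (Kong, Melo, & Monteiro, 2023) or modify the dual iteration (Li, Deng, Hu, & Cui, 2026). To our knowledge, it has remained open whether the unmodified methods converge with a fixed penalty.

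This paper shows that they do, for smooth objectives with polyhedral constraints or separable convex terms. The new tool is an energy function: the Lagrangian plus twice the Bregman distance to the feasible region. The added term reverses the sign of the dual ascent, up to an error that the dynamics dissipate. Unlike the network of Liu et al. (2012), the network studied here is Lipschitz continuous and needs no strictly feasible point. However, it has multiplier neurons and does not cover arbitrary nonsmooth pseudoconvex objectives.

Section 2 collects preliminaries, and Section 3 states the problem and the models. Section 4 contains the analysis, including the sharpness of the penalty threshold. Section 5 gives two examples, Section 6 treats dynamic portfolios, and Section 7 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $M^\dagger$ for the pseudoinverse, and $\iota_E$ for the indicator function of a set $E$. The letters $c$ and $C$ denote positive constants that may change between occurrences.

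### 2.1. Separable convex functions

For a proper, lower semicontinuous (lsc), convex function $h$, the subdifferential $\partial h$ is monotone and has a closed graph. The map $\operatorname{prox}_{\alpha h}=(I+\alpha\partial h)^{-1}$ is nonexpansive.

**Definition 1.** A function $h$ is *separable along* $g_1,\dots,g_\nu\in\mathbb R^n$ if $h(x)=\sum_i h_i(g_i^Tx)$, where each $h_i:\mathbb R\to\mathbb R\cup\{+\infty\}$ is proper, lsc and convex.

Examples include the indicator of any polyhedron, the $l_1$ norm, hinge losses and the negative entropy.

**Definition 2.** Let $A\in\mathbb R^{m\times n}$ be nonzero. For $J\subset\{1,\dots,\nu\}$, let $\Pi_J$ be the orthogonal projector onto $\mathcal V_J=\{d:g_i^Td=0,\ i\in J\}$. Set
$$\chi=\max_J\|(A\Pi_J)^\dagger\|.$$

Always $\chi\|A\|\ge1$. If the $g_i$ are the coordinate vectors and $A$ has full row rank, then $\chi$ is the largest norm of the inverse of a nonsingular $m\times m$ submatrix of $A$. This is the weighted least-squares condition number associated with Stewart (1989) and Todd (1990). It is at most $m$ for totally unimodular matrices, but it can be very large in general.

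### 2.2. An exchange lemma

The following argument comes from proximity theory (Cook, Gerards, Schrijver, & Tardos, 1986; Hochbaum & Shanthikumar, 1990).

**Lemma 1.** *Let $h$ be as in Definition 1. For any $z,s\in\mathbb R^n$ there is $d$ such that*
$$Ad=A(z-s),\qquad \|d\|\le\chi\|A(z-s)\|,\qquad h(z-d)+h(s+d)\le h(z)+h(s).$$

**Proof.** Put $r=A(z-s)$ and choose signs $\tau_i$ with $\tau_ig_i^T(z-s)\ge0$. The polyhedron
$$\mathcal P=\{d:Ad=r,\ \tau_ig_i^Td\ge0\text{ for all }i\}$$
contains $z-s$. Each of its minimal faces has the form $\{d\in\mathcal V_J:Ad=r\}$. Such a face contains $(A\Pi_J)^\dagger r$, whose norm is at most $\chi\|r\|$.

A polyhedron is the sum of its recession cone and the convex hull of one point from each minimal face (Schrijver, 1986, Chapter 8). Thus $z-s=d+d'$, where $d\in\mathcal P$, $\|d\|\le\chi\|r\|$ and $\tau_ig_i^Td'\ge0$ for all $i$. Hence $g_i^Td=t_i\,g_i^T(z-s)$ with $t_i\in[0,1]$.

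The numbers $g_i^T(z-d)$ and $g_i^T(s+d)$ are therefore convex combinations of $g_i^Tz$ and $g_i^Ts$ with interchanged weights. Apply the convexity of $h_i$ and sum over $i$. □

### 2.3. The Łojasiewicz inequality

**Lemma 2** (Bolte, Daniilidis, & Lewis, 2007; Li & Pong, 2018). *Let $\Psi=f+H$, where $H$ is proper and polyhedral convex, and $f$ is $C^1$ with semialgebraic restriction to $\operatorname{dom}H$. For each $\bar s\in\operatorname{dom}H$ there are $C$ and $\theta\in[1/2,1)$ such that*
$$(\Psi(s)-\Psi(\bar s))_+^{\theta}\le C\operatorname{dist}(0,\nabla f(s)+\partial H(s))$$
*for all $s\in\operatorname{dom}H$ near $\bar s$. If $f$ is quadratic, one can take $\theta=1/2$.*

## 3. Problem formulation and model description

Consider the problem
$$\text{minimize } F(x)=f(x)+h(x)\quad\text{subject to } Ax=b,\tag{1}$$
with $A\neq0$. Let $\mathcal C=\{x:Ax=b\}$ and $\mathcal S=\mathcal C\cap\operatorname{dom}h$.

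**Assumption 1.** The gradient of $f:\mathbb R^n\to\mathbb R$ is $L$-Lipschitz with $L>0$, and $h$ is separable along $g_1,\dots,g_\nu$.

**Assumption 2.** The set $\mathcal S$ is nonempty and $F_*=\inf_{\mathcal S}F>-\infty$.

For $s\in\mathcal S$ define
$$\Gamma(s)=\operatorname{dist}\big(0,\nabla f(s)+\partial(h+\iota_{\mathcal C})(s)\big).$$
We call $s$ *stationary* if $\Gamma(s)=0$. We call $F$ *pseudoconvex on* $\mathcal S$ if, for $x,s\in\mathcal S$, the inequality $F'(x;s-x)\ge0$ implies $F(s)\ge F(x)$.

The network has state $(x,y)$, output $z$ and positive parameters $\epsilon,\alpha,\rho$:
$$\begin{aligned}
z&=\operatorname{prox}_{\alpha h}\big(x-\alpha[\nabla f(x)+A^Ty+2\rho A^T(Ax-b)]\big),\\
\epsilon\dot x&=z-x,\qquad \epsilon\dot y=\rho(Ax-b).
\end{aligned}\tag{2}$$
The vector field is globally Lipschitz, so solutions are unique and exist for all time.

**Remark 1.** When $h$ is the indicator of a box, the activation is componentwise saturation. Up to a rescaling of the equality constraint, (2) is then the classical projection network for the objective $f+\rho\|Ax-b\|^2$, which equals $f$ on $\mathcal S$.

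In discrete time we consider sequences satisfying, for $k\ge1$,
$$\begin{aligned}
&0\in c_k+\partial h(x_k)+A^Ty_k+P(x_k-x_{k-1}),\qquad y_k=y_{k-1}+\rho(Ax_k-b),\\
&\|c_k-\nabla f(x_k)\|\le L\|x_k-x_{k-1}\|,
\end{aligned}\tag{3}$$
where $P$ is a fixed matrix. The choice $c_k=\nabla f(x_{k-1})$ and $P=\alpha^{-1}I-\rho A^TA$ gives the linearized augmented Lagrangian method
$$\begin{aligned}
x_k&=\operatorname{prox}_{\alpha h}\big(x_{k-1}-\alpha[\nabla f(x_{k-1})+A^Ty_{k-1}+\rho A^T(Ax_{k-1}-b)]\big),\\
y_k&=y_{k-1}+\rho(Ax_k-b).
\end{aligned}\tag{4}$$

Let $\mathcal L(x,y)=F(x)+y^T(Ax-b)+\frac\rho2\|Ax-b\|^2$. If $x=(x^1,x^2)$, $A=[A_1\ A_2]$ and $h(x)=h^1(x^1)+h^2(x^2)$, classical ADMM is
$$\begin{aligned}
x^1_k&=\arg\min\mathcal L(\cdot,x^2_{k-1},y_{k-1}),\\
y_k&=y_{k-1}+\rho(A_1x^1_k+A_2x^2_{k-1}-b),\\
x^2_k&=\arg\min\mathcal L(x^1_k,\cdot,y_k).
\end{aligned}\tag{5}$$
This is the usual cycle $(x^2,x^1,y)$, with the counter advanced after the $x^2$ step. The function $f$ may couple the blocks.

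## 4. Theoretical analysis

### 4.1. An energy function

A *triple* is $(z,\lambda,\xi)$ with $\lambda\in\mathbb R^m$ and $\xi\in\partial h(z)$. We associate with it
$$r=Az-b,\qquad v=\xi+A^T\lambda,\qquad q=\nabla f(z)+v.$$
Thus $(q,r)$ is the KKT residual. Define also
$$D(s)=h(s)-h(z)-\xi^T(s-z)\ge0,\qquad B=\inf_{s\in\mathcal S}D(s),$$
$$W=F(z)+\lambda^Tr+2B.$$

**Lemma 3.** *Suppose that Assumptions 1 and 2 hold. For each triple, $B$ is attained at a point $s\in\mathcal S$ satisfying*
$$\|z-s\|\le\chi\|r\|,\qquad \Gamma(s)\le\|q\|+L\chi\|r\|,\tag{6}$$
$$|W-F(s)-B|\le\chi\|q\|\|r\|+\tfrac12L\chi^2\|r\|^2.\tag{7}$$

**Proof.** For any $s\in\mathcal S$, Lemma 1 gives $d$ with $z-d\in\mathcal C$, $\|d\|\le\chi\|r\|$ and
$$D(z-d)\le D(z)+D(s)-D(s+d)\le D(s).$$
The infimum may thus be taken over the compact set $\{s\in\mathcal C:\|z-s\|\le\chi\|r\|\}$, where the lsc function $D$ attains it.

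At a minimizer $s$ we have $\xi\in\partial(h+\iota_{\mathcal C})(s)$. The same holds for $v$, because $\lambda^TAx$ is constant on $\mathcal C$. This proves (6). Finally,
$$W-B=f(z)+h(s)+v^T(z-s)=F(s)+q^T(z-s)+[f(z)-f(s)-\nabla f(z)^T(z-s)],$$
which gives (7). □

We call $s$ the *feasible companion* of the triple. The next inequality replaces the usual bound on the change of the multiplier.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. For any two triples, with $\Delta$ denoting the primed quantity minus the unprimed one,*
$$\Delta W\le q'^T\Delta z-r'^T\Delta\lambda-\Delta r^T\Delta\lambda+\tfrac L2\|\Delta z\|^2+2\chi\|r'\|\|\Delta v\|.\tag{8}$$

**Proof.** Let $s$ attain $B$, and apply Lemma 1 to $z'$ and $s$. Then $Ad=r'$, $\|d\|\le\chi\|r'\|$ and $z'-d\in\mathcal S$. Therefore
$$\begin{aligned}
B'&\le h(z'-d)-h(z')+\xi'^Td\\
&\le h(s)-h(s+d)+\xi'^Td\\
&\le h(s)-h(z)-\xi^T(s+d-z)+\xi'^Td=B+\Delta\xi^Td.
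\end{aligned}$$
Since $\Delta\xi=\Delta v-A^T\Delta\lambda$, we get
$$\Delta B\le-r'^T\Delta\lambda+\chi\|r'\|\|\Delta v\|.\tag{9}$$

Also, $\Delta F\le(\nabla f(z')+\xi')^T\Delta z+\frac L2\|\Delta z\|^2$ and $\Delta(\lambda^Tr)=\lambda'^TA\Delta z+r^T\Delta\lambda$. Add these two relations to twice (9), and substitute $r=r'-\Delta r$. □

We shall absorb the last term of (8) by adding a quadratic function of the residuals to $W$. Such functions decrease in the convex case (He & Yuan, 2015). Hong, Hajinezhad, and Zhao (2017) combined one with the augmented Lagrangian for nonconvex problems with $h=0$.

### 4.2. Convergence of the residuals of the network

Along a solution of (2), put
$$\mu=1/\alpha,\quad p=z-x,\quad \lambda=y+2\rho(Ax-b),\quad \xi=-\mu p-\nabla f(x)-A^T\lambda.$$
Then $(z,\lambda,\xi)$ is a triple. Define
$$R=\mu\|p\|^2+\rho\|r\|^2+\rho\|Ap\|^2,\qquad K=1+4\chi^2\mu/\rho,\qquad V=W+KR.$$

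**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, $\alpha\le1/(20L)$ and $\rho\ge50L\chi^2$. From any initial state of (2), the vectors $p,q,r$ tend to zero, and*
$$\int_0^\infty R\,dt\le4\epsilon\,(V(0)-F_*).$$

**Proof.** Rescale time so that $\epsilon=1$. The triple is locally Lipschitz in time. So is $W$, by (8) applied in both orders. The following relations hold almost everywhere.

We have $v=-\nabla f(x)-\mu p$, $\dot z=p+\dot p$, $\dot\lambda=\rho(r+Ap)$ and $\|\frac d{dt}\nabla f(x)\|\le L\|p\|$. Monotonicity of $\partial h$ gives
$$0\le\dot\xi^T\dot z\le L\|p\|\|p+\dot p\|-\mu\dot p^T(p+\dot p)-\rho\big(r^T\dot r+\|Ap\|^2+(Ap)^TA\dot p\big).$$
Hence
$$\dot R\le3L\|p\|^2-(2\mu-L)\|\dot p\|^2-2\rho\|Ap\|^2.\tag{10}$$

Divide (8) by the time increment and let the increment tend to zero. Since $\|q+\mu p\|\le L\|p\|$, this gives
$$\begin{aligned}
\dot W&\le q^T\dot z-r^T\dot\lambda+2\chi\|r\|\|\dot v\|\\
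&\le-(\mu-L)\|p\|^2+(\mu+L)\|p\|\|\dot p\|-\rho\|r\|^2+\rho\|r\|\|Ap\|+2\chi\|r\|(L\|p\|+\mu\|\dot p\|).
\end{aligned}$$
Apply Young's inequality, assigning $\rho\|r\|^2/4$ to each of the three products that contain $\|r\|$. The result is
$$\dot W\le-\Big(\frac{3\mu}4-\frac{3L}2-\frac{4\chi^2L^2}\rho\Big)\|p\|^2-\frac\rho4\|r\|^2+\rho\|Ap\|^2+\Big(K\mu+\frac L2\Big)\|\dot p\|^2.$$
The hypotheses give $KL\le0.13\mu$ and $\frac32L+4\chi^2L^2/\rho+3KL<\mu/2$. Adding $K$ times (10) yields
$$\dot V\le-\tfrac14R-\tfrac\mu2\|\dot p\|^2.\tag{11}$$

Since $\|q\|\le2\mu\|p\|$, the right side of (7) is at most $\rho\|r\|^2+2\chi^2\mu^2\|p\|^2/\rho\le KR$. Thus $V\ge F_*$, and the integral bound follows. By (10), $\dot R\le3\alpha LR$. Together with integrability, this forces $R\to0$. □

### 4.3. Convergence of the residuals in discrete time

For (3) and (5) we use the triple $(x_k,y_k,\xi_k)$, where $\xi_k$ is the subgradient in the optimality conditions of step $k$. Let $p_k=x_k-x_{k-1}$, and let $\Delta$ denote the backward difference. We omit the index $k$ when no confusion arises.

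The last condition in (3) implies, for $k\ge2$,
$$\|\Delta c_k\|\le2L\|p_k\|+L\|p_{k-1}\|.\tag{12}$$

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, $\rho\ge500L\chi^2$ and $\mu\ge50L$. Put $K=1+32\chi^2\mu/\rho$ and $\eta=\|P-P^T\|/2$. Assume that*
$$\tfrac12(P+P^T)\succeq\mu I,\qquad\|P\|\le2\mu,\qquad K\eta^2\le\mu^2/10.$$
*Then every sequence satisfying (3) has $\sum_k(\|p_k\|^2+\|q_k\|^2+\|r_k\|^2)<\infty$. In particular, this holds for (4) whenever $\rho\ge500L\chi^2$ and $\alpha\rho\|A\|^2\le1/2$.*

**Proof.** Here $v_k=-c_k-Pp_k$, $\Delta y=\rho r$ and $\Delta r=Ap$. Let $R=p^TPp+\rho\|r\|^2$. Monotonicity gives
$$0\le\Delta\xi^Tp=-\Delta c^Tp-p^TP\Delta p-\rho r^T\Delta r.$$
Split $P$ into its symmetric and skew parts. Using (12) and $2\eta\|p\|\|\Delta p\|\le\frac\mu2\|\Delta p\|^2+\frac{2\eta^2}\mu\|p\|^2$, we obtain
$$\Delta R+\tfrac\mu2\|\Delta p\|^2+\rho\|\Delta r\|^2\le(5L+2\eta^2/\mu)\|p_k\|^2+L\|p_{k-1}\|^2.\tag{13}$$

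By (8) and Young's inequality,
$$\begin{aligned}
\Delta W&\le-R+\tfrac32L\|p\|^2+\rho\|r\|\|\Delta r\|+2\chi\|r\|(2\mu\|\Delta p\|+\|\Delta c\|)\\
&\le-p^TPp-\tfrac\rho4\|r\|^2+\tfrac32L\|p\|^2+\rho\|\Delta r\|^2+\frac{16\chi^2\mu^2}\rho\|\Delta p\|^2+\frac{4\chi^2}\rho\|\Delta c\|^2.
\end{aligned}$$
The last term is at most $0.1L(\|p_k\|^2+\|p_{k-1}\|^2)$. Set $V=W+KR+(K+0.1)L\|p\|^2$ and add $K$ times (13). Then
$$\Delta V\le-p^TPp-\tfrac\rho4\|r\|^2+(1.7L+6KL+2K\eta^2/\mu)\|p\|^2\le-\tfrac14R,$$
because the coefficient in parentheses is at most $(0.034+0.504+0.2)\mu<3\mu/4$.

Since $\|q\|\le3\mu\|p\|$, the right side of (7) is at most $\rho\|r\|^2+4.5\chi^2\mu^2\|p\|^2/\rho\le KR$. Hence $V\ge F_*$ and $\sum_{k\ge2}R_k\le4(V_1-F_*)$.

For (4), take $\mu=1/(2\alpha)$. Then $\eta=0$ and $\mu\ge\rho\|A\|^2\ge500L$. □

**Remark 2.** Theorem 3 covers proximal ADMM with any number $N$ of blocks, provided that $h$ splits over the blocks. Each block in turn minimizes $\mathcal L+\frac\beta2\|x^i-x^i_{k-1}\|^2$, and then the multiplier is updated. This is (3) with $L$ replaced by $\sqrt NL$ and $P=\beta I-\rho U$, where $U$ is the strictly upper block triangular part of $A^TA$. Fix $\rho\ge500\sqrt NL\chi^2$ and take $\mu=\beta-\rho\|U\|$. The remaining hypotheses hold for all large $\beta$, since $\eta\le\rho\|U\|$ and $K$ is affine in $\mu$.

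With two blocks of full column rank, no proximal term is required.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold, and $A_i^TA_i\succeq\sigma^2I$ for $i=1,2$ and some $\sigma>0$. Put $\kappa=\chi\|A\|$. If $\rho\ge5000L\kappa^2/\sigma^2$, then (5) is well defined, and $\sum_k(\|p_k\|^2+\|q_k\|^2+\|r_k\|^2)<\infty$ from any initial point.*

**Proof.** The subproblems are strongly convex because $\rho\sigma^2>L$. Their optimality conditions read
$$v_k=-c_k-\rho\,(0,A_2^Tr_k),\qquad c_k=\big(\nabla_1f(x^1_k,x^2_{k-1}),\nabla_2f(x_k)\big).$$
Thus $\|c_k-\nabla f(x_k)\|\le L\|p_k\|$, and (12) holds.

Write $p=(p^1,p^2)$, and put $u=r-A_2p^2$ and $Z=\|\Delta c\|\|p\|$. Then $\Delta y=\rho u$ and $r_{k-1}=u-A_1p^1$. Monotonicity of $\partial h$ gives $\rho r^T\Delta r\le Z$, that is,
$$\Delta(\rho\|r\|^2)+\rho\|\Delta r\|^2\le2Z.\tag{14}$$

Monotonicity of $\partial h^1$ alone gives $\rho u^TA_1p^1\le Z$. Expanding $\|r_{k-1}\|^2$, we find
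$$\rho\|u\|^2+\rho\|A_1p^1\|^2\le\rho\|r_{k-1}\|^2+2Z\le2\rho\|r\|^2+2\rho\|\Delta r\|^2+2Z.\tag{15}$$
Since $A_2p^2=r-u$, it follows that
$$\rho\sigma^2\|p\|^2\le6\rho\|r\|^2+4\rho\|\Delta r\|^2+4Z.\tag{16}$$

Next, (8) gives
$$\Delta W\le-\rho\|r\|^2+\tfrac32L\|p\|^2+\rho\|u\|\|\Delta r\|+2\kappa\rho\|r\|\|\Delta r\|+2\chi\|r\|\|\Delta c\|.$$
Bound $\|u\|\|\Delta r\|$ by $\|u\|^2/16+4\|\Delta r\|^2$ and use (15). Assign $\rho\|r\|^2/8$ to each of the last two products. After adding (16) divided by $16$, we have
$$\Delta W+\frac\rho4\|r\|^2+\frac{\rho\sigma^2}{16}\|p\|^2\le\Big(\frac{35}8+8\kappa^2\Big)\rho\|\Delta r\|^2+\frac32L\|p\|^2+\frac38Z+\frac{8\chi^2}\rho\|\Delta c\|^2.$$

Add $13\kappa^2$ times (14), which absorbs the term in $\|\Delta r\|^2$. With $Y=\|p_k\|^2+\|p_{k-1}\|^2$, (12) gives $Z\le2.5LY$ and $\|\Delta c\|^2\le5L^2Y$. Since $\kappa\ge1$ and $\rho\ge5000L\chi^2$, the remaining right side is at most $68\kappa^2LY$. Therefore
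$$V=W+13\kappa^2\rho\|r\|^2+68\kappa^2L\|p\|^2$$
satisfies
$$\Delta V\le-\frac\rho4\|r\|^2-\frac{\rho\sigma^2}{32}\|p\|^2.$$

Finally, $\|q\|\le L\|p\|+\rho\|A\|\|r\|$. So the right side of (7) is at most $(\kappa+1)\rho\|r\|^2+\frac L2\|p\|^2\le V-W$. Hence $V\ge F_*$, and summation completes the proof. □

In Theorems 3 and 4, summability shows that an iterate with $\|q_k\|+\|r_k\|\le\delta$ occurs within $O(\delta^{-2})$ steps. The parameters do not depend on $\delta$.

### 4.4. Optimality analysis

Put $a=\|p\|+\|r\|$, and let $s$ be the feasible companion of the current triple. By Lemma 3 and the three preceding proofs, $a\to0$ and
$$F(s)+B\le V\le F(s)+B+Ca^2,\qquad\|x-s\|+\Gamma(s)\le Ca.\tag{17}$$
Moreover, $V$ decreases at rate at least $ca^2$, and $(x,y)$ moves at rate at most $Ca$. In discrete time these rates refer to the step ending at the current iterate.

**Theorem 5.** *Under the hypotheses of Theorem 2, 3 or 4, every cluster point of $x$ is a stationary point of (1). If $\mathcal S$ is bounded, then $x$ is bounded and its distance to the stationary set tends to zero. If $F$ is pseudoconvex on $\mathcal S$, the same statements hold with optimal solutions in place of stationary points.*

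**Proof.** By (17), $x$ and $s$ have the same cluster points, and $\Gamma(s)\to0$. These points are stationary because the graph of $\partial(h+\iota_{\mathcal C})$ is closed. If $\mathcal S$ is bounded, so are $s$ and $x$, and the second claim follows by compactness.

A stationary point $\bar x$ satisfies $F'(\bar x;s-\bar x)\ge0$ for all $s\in\mathcal S$. Pseudoconvexity then makes it optimal. □

### 4.5. Convergence analysis

The final step of the next proof follows the argument of Attouch and Bolte (2009).

**Theorem 6.** *In addition to the hypotheses of Theorem 2, 3 or 4, suppose that $h$ is polyhedral, $\mathcal S$ is bounded, and the restriction of $f$ to $\mathcal S$ is semialgebraic. Then $(x,y)$ converges to a KKT pair of (1). If $f$ is quadratic, the error decays exponentially in $t$ or $k$.*

**Proof.** We first show that eventually $B=0$. The set $\{D=0\}$ contains $z$ and is the projection of a face of the epigraph of $h$. It is therefore one of finitely many polyhedra, each having a closed image under $A$. The images that miss $b$ have a positive minimum distance from $b$. Once $\|r\|$ is below this distance, $\{D=0\}$ meets $\mathcal C$, so $B=0$.

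Let $\bar V=\lim V$. By (17), $F(s)\to\bar V$. Since $F$ is continuous on $\mathcal S$, it equals $\bar V$ on the compact set of cluster points of $s$. Cover this set by finitely many neighborhoods from Lemma 2, with $H=h+\iota_{\mathcal C}$. Together with (17), this gives $\theta\in[1/2,1)$ such that eventually
$$(V-\bar V)^\theta\le Ca.\tag{18}$$

If $V$ reaches $\bar V$, the state is constant afterwards. Otherwise, in continuous time, $-\frac d{dt}(V-\bar V)^{1-\theta}\ge ca$. In discrete time, concavity gives
$$(V_k-\bar V)^{1-\theta}-(V_{k+1}-\bar V)^{1-\theta}\ge c\,a_{k+1}^2/a_k\ge c(2a_{k+1}-a_k).$$
Thus $a$ is integrable or summable, and $(x,y)$ converges. The limit is a KKT pair because $q,r\to0$ and $\partial h$ has a closed graph.

For quadratic $f$, (18) holds with $\theta=1/2$. Then $\dot V\le-c(V-\bar V)$, or $\Delta V_k\le-c(V_k-\bar V)$. So $V-\bar V$ decays exponentially. In continuous time the remaining length of the trajectory is at most $C(V-\bar V)^{1/2}$. In discrete time $a_k^2\le C(V_{k-1}-\bar V)$. The last claim follows in both cases. □

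### 4.6. Further results on the gain threshold

The thresholds above do not depend on $b$, the functions $h_i$ or the initial state. For (2) and (4), such a threshold cannot be lowered by more than a universal factor.

**Theorem 7.** *For any $A\ne0$, any $g_1,\dots,g_\nu$ and any $L>0$, there is a problem satisfying Assumptions 1 and 2, with $F$ constant on $\mathcal S$, that has the following property. For every $\alpha>0$, network (2) with $\rho\le L\chi^2/2$ and method (4) with $\rho\le L\chi^2$ have trajectories along which $Ax-b\not\to0$.*

**Proof.** Let $J$ attain the maximum in Definition 2. There are unit singular vectors $d\in\mathcal V_J$ and $w\in\mathbb R^m$ with $Ad=w/\chi$ and $\Pi_JA^Tw=d/\chi$. Take $b=0$, $h=\iota_{\mathcal V_J}$ and $f(x)=-\frac L2(d^Tx)^2$. On $\mathcal S$ we have $d^Tx=\chi w^TAx=0$, so $F=0$ there.

The plane $(x,y)=(\zeta d,\omega w)$ is invariant for both methods. On it, (2) with $\epsilon=1$ becomes
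$$\dot\zeta=\alpha(L-2\rho/\chi^2)\zeta-\alpha\omega/\chi,\qquad\dot\omega=\rho\zeta/\chi.$$
The trace is nonnegative, so this linear system is not asymptotically stable. Method (4) becomes
$$\zeta_k=\big(1+\alpha(L-\rho/\chi^2)\big)\zeta_{k-1}-\alpha\omega_{k-1}/\chi,\qquad\omega_k=\omega_{k-1}+\rho\zeta_k/\chi.$$
Its determinant is at least one, so it is not asymptotically stable either.

In either system, if $\zeta\to0$ along all solutions, then the first equation gives $\omega\to0$ along all solutions. This is a contradiction. □

## 5. Illustrative examples

Both examples are treated analytically.

**Example 1.** The failure of the projection network reported in Example 3 of Liu et al. (2012) concerns a quadratic fractional objective on $[2,4]^4$ with
$$A=\begin{pmatrix}1&1&-1&0\\1&-2&0&1\end{pmatrix}.$$
Among the six $2\times2$ submatrices, the one formed by columns 2 and 4 has the inverse of largest norm, and $\chi=1+\sqrt2$.

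The objective is pseudoconvex on $\mathcal S$, and its denominator is at least $8$ on the box. After a smooth cutoff outside the box, its gradient is $L$-Lipschitz for some $L$. By Theorems 5 and 6, network (2) converges to an optimal solution from every initial state if $\alpha\le1/(20L)$ and $\rho\ge292L$.

**Example 2.** Separability cannot be dropped. We construct a single compact convex set $\Omega\subset\mathbb R^3$, with the origin in its interior, for the problem
$$\text{minimize }-\tfrac12\|x\|^2\quad\text{subject to }x\in\Omega,\ x_3=0.$$
For all $\alpha,\rho>0$, network (2) with $h=\iota_\Omega$ will have a trajectory along which $x_3\not\to0$.

*The set.* For $j\ge1$ let
$$\theta_j=2^{-j},\qquad\gamma_j=\theta_j^2/24,\qquad\ell_j=\theta_j\gamma_j/20,\qquad m_j=(\cos\theta_j,\sin\theta_j,0).$$
Choose a unit vector $d_j\perp m_j$ with third coordinate $\theta_j$. Let $\Omega$ be the closed convex hull of the ball $\{\|x\|\le1/2\}$ and the segments $I_j=m_j+[-\ell_j,\ell_j]d_j$. Its diameter is less than $4$.

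For $i\ne j$, put $\delta=|\theta_i-\theta_j|\ge\max(\theta_i,\theta_j)/2$. On $I_i$ we have
$$m_j^Tx\le\cos\delta+\ell_i\delta\le1-\delta^2/6\le1-\gamma_j.\tag{19}$$
The bound $m_j^Tx\le1-\gamma_j$ also holds on the ball.

*A planar system.* Given $\alpha$ and $\rho$, put $\beta=\min(\alpha,1)$ and choose $j$ with $\tau=\rho\theta_j^2\le\beta/4$. With $\operatorname{sat}$ denoting projection onto $[-1,1]$, solve
$$\dot\zeta=-\zeta+\operatorname{sat}\big(\zeta+\alpha[(1-2\tau)\zeta-\omega]\big),\qquad\dot\omega=\tau\zeta,\qquad(\zeta,\omega)(0)=(1,0).\tag{20}$$
Then $|\zeta|\le1$. If $\omega\ge2$ and $\zeta\ge0$, we have $\dot\zeta\le-\beta$. So on an interval where $\omega\ge2$, the variable $\zeta$ is positive for a time at most $1/\beta$. By this and symmetry, $|\omega|\le3$.

If $\zeta\to0$, then $\dot\zeta\to0$ by uniform continuity, and hence $\omega\to0$. But the origin is a source of (20), since its linearization has positive trace and determinant. Thus $\zeta\not\to0$.

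*The trajectory.* Set $x=m_j+\ell_j\zeta d_j$ and $y=\ell_j\omega/\theta_j$. Then $\lambda=y+2\rho x_3$ satisfies $|\lambda|\le4\ell_j/\theta_j$. The argument of the activation in (2) is $X=(1+\alpha)x-\alpha\lambda e_3$.

Let $z$ be the projection of $X$ onto $I_j$. It is also the projection of $X-\alpha m_j$. Hence $X-z=\alpha m_j+u$, where
$$\|u\|\le\|X-\alpha m_j-x\|\le\alpha(\ell_j+|\lambda|)\le\alpha\gamma_j/4.$$
By (19), $(X-z)^T(x'-z)\le0$ for $x'$ in the ball or in any other segment. The same holds on $I_j$ by the definition of $z$. Therefore $z$ is the projection of $X$ onto $\Omega$. It now follows from (20) that $(x,y)$ solves (2) with $\epsilon=1$, and $x_3=\ell_j\theta_j\zeta\not\to0$.

## 6. Dynamic portfolio optimization

### 6.1. Portfolio model

Suppose that returns at time $t$ are normal with mean vector $\bar a(t)$ and covariance $Q(t)$. Liu et al. (2012) maximize the probability of earning at least a target $r_0$. This amounts to minimizing $(r_0-\bar a^Tx)/\sqrt{x^TQx}$ over the unit simplex $\mathcal S$. They examined the time-varying case by simulation.

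We take $h=\iota_{[0,1]^n}$, $A=\mathbf 1^T$ and $b=1$, so that $\chi=1$. To remove the singularity at the origin, we use
$$f(t,x)=\frac{r_0-\bar a(t)^Tx}{\varsigma(t,x)},\qquad\varsigma(t,x)=\sqrt{x^TQ(t)x+(\mathbf 1^Tx-1)^2},$$
which agrees with the original objective on $\mathcal S$. Let $f_*(t)=\min_{\mathcal S}f(t,\cdot)$.

**Assumption 3.** The functions $\bar a$ and $Q$ are $C^1$ with bounded values and derivatives, $Q(t)$ is uniformly positive definite, and $r_0\le\min_i\bar a_i(t)$ for all $t$.

The last condition is stronger than the static condition $r_0<\max_i\bar a_i$ of Liu et al. (2012). Since $\varsigma^2\ge c(1+\|x\|^2)$, the functions $f$, $\nabla f$, $\nabla^2f$, $\partial_tf$ and $\partial_t\nabla f$ are bounded. Let $L>0$ bound $\|\nabla^2f\|$.

### 6.2. Theoretical results

**Theorem 8.** *Suppose that Assumption 3 holds. Run (2) with the current gradient $\nabla f(t,x)$, with $\alpha\le1/(20L)$ and $\rho\ge50L$. For each initial state there is a constant $C$, independent of $T>0$ and $\epsilon\in(0,1]$, such that the output $z(t)\in[0,1]^n$ satisfies*
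$$\frac1T\int_0^T\big[(\mathbf 1^Tz-1)^2+(f(t,z)-f_*(t))^2\big]dt\le C\epsilon\,(1+1/T).$$

**Proof.** Repeat the proof of Theorem 2 in the time variable $t/\epsilon$. The explicit time dependence adds at most $C\epsilon$ to $\dot W$ and to the norm of the derivative of $\nabla f(t,x)$. Hence (11) becomes
$$\dot V\le-\tfrac14R-\tfrac\mu2\|\dot p\|^2+C\epsilon(1+\|r\|+\|p\|+\|\dot p\|)\le-\tfrac18R+C\epsilon.$$
As before, $V\ge f_*(t)$, which is bounded below. Integrating and returning to the original time gives $\int_0^TR\,dt\le C\epsilon(1+T)$.

Fix $t$, let $s$ be the feasible companion, and let $x^*$ be optimal. Since $\varsigma$ is convex and $f(s)\le0$,
$$\frac{\varsigma(x^*)}{\varsigma(s)}\big(f(s)-f_*\big)\le\nabla f(s)^T(s-x^*)\le\sqrt2\,\Gamma(s).$$
The ratio on the left is bounded away from zero. By (6), $|f(z)-f_*|\le C\sqrt R$. Also $(\mathbf 1^Tz-1)^2\le R/\rho$, and the claim follows. □

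## 7. Conclusions

For a smooth nonconvex objective with linear equalities and separable convex terms, bounded below on the feasible region, a fixed penalty drives the KKT residuals to zero. This holds for the augmented projection network, the linearized augmented Lagrangian method and the ADMM variants considered here. Under pseudoconvexity on a bounded feasible region, these methods approach the optimal set without discontinuous activations.

The penalty $L\chi^2$ is of the right order for the network and the linearized method. We have not optimized the numerical constants, and we do not claim that the ADMM thresholds are sharp. Example 2 shows that some structure beyond convexity of the constraint set is necessary. Whether second-order cone or semidefinite constraints have enough structure remains open.
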